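# A short convergence proof for the modified inertial proximal minimization algorithm under the Kurdyka–Łojasiewicz property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xue and Ma proposed an inertial splitting algorithm for minimizing $F(Ax)+G(y)+H(x,y)$, where $F$ and $H$ have Lipschitz gradients, $G$ is proper and lower semicontinuous, and all three are bounded below. Under explicit parameter conditions, they showed that bounded trajectories have finite length and converge to a critical point, provided that a regularized augmented Lagrangian is a Kurdyka–Łojasiewicz (KŁ) function. We give a short, self-contained proof for the same parameters. The splitting variable and the multiplier track $Ax$ and $\nabla F(Ax)$ through a contraction, so the analysis can be carried out on the objective itself. The proof needs only one cluster point of the primal iterates and the KŁ property of the objective at that point. Both follow from the original hypotheses, and an example shows that the existence of a cluster point cannot be omitted.

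**Mathematics Subject Classification:** 90C26; 65K10; 49J52

**Keywords:** Inertial method; Proximal minimization algorithm; Tracking error; Nonconvex-nonsmooth optimization; Kurdyka–Łojasiewicz property

## 1 Introduction

This paper concerns the problem

$$\min_{(x,y)\in\mathbb R^m\times\mathbb R^q} J(x,y):=F(Ax)+G(y)+H(x,y). \tag{1.1}$$

Here $A:\mathbb R^m\to\mathbb R^p$ is linear, $F:\mathbb R^p\to\mathbb R$ and $H:\mathbb R^m\times\mathbb R^q\to\mathbb R$ have Lipschitz continuous gradients, and $G:\mathbb R^q\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous. No convexity is assumed.

If $A$ is the identity, then (1.1) can be treated by the PALM method of Bolte, Sabach and Teboulle [2]. If the variable $y$ is absent, it falls within the scope of the nonconvex alternating direction method of multipliers (ADMM), studied by Li and Pong [9] and by Boţ and Nguyen [4]. Inertial terms, which go back to Polyak [16], were added to PALM by Pock and Sabach [15] and to nonconvex ADMM by Chao et al. [5].

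For the full problem, Boţ, Csetnek and Nguyen [3] introduced the constraint $Ax=z$ and designed a proximal minimization algorithm around the augmented Lagrangian

$$L_\beta(x,y,z,u)=F(z)+G(y)+H(x,y)+\langle u,Ax-z\rangle+\frac\beta2\|Ax-z\|^2. \tag{1.2}$$

They allow $F$ to be nonsmooth and require $A$ to be surjective. For smooth $F$ and arbitrary $A$, Xue and Ma [18] proposed the inertial variant recalled below as Algorithm 3.1. Their analysis follows the plan of [3]. With $\mu$ and $\theta$ denoting the proximal and inertial parameters, it is based on the function

$$\hat L_\beta(x,y,z,u,x',y',z')=L_\beta(x,y,z,u)+\frac{5\mu^2}{\beta}\|z-z'\|^2+\Big(5\beta\|A\|^2+\frac\theta2\Big)\|x-x'\|^2+\frac\theta2\|y-y'\|^2. \tag{1.3}$$

Their main result is [18, Theorem 3.4]: if Assumption A of Sect. 3 holds and $\hat L_\beta$ is a KŁ function, then a bounded sequence of iterates has finite length and converges to a critical point of $L_\beta$. Boundedness does not appear in the printed statement, but the proof uses it, and Example 4.1 shows that the statement is false if it is simply dropped.

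We prove this theorem by viewing the algorithm as inertial PALM for $J$ with an error in the gradient. The error is controlled by the distance from $(z,u)$ to $(Ax,\nabla F(Ax))$. In a suitable norm, each iteration multiplies this distance by at most $2/3$ and adds a multiple of the step in $x$. This has three consequences under Assumption A.

- The Lyapunov sequence is the objective plus two squares. It is therefore bounded below by construction, and only subgradients of $J$ have to be estimated. The contraction replaces the bound on dual ascent, the lower-bound argument and the seven-block subgradient estimate of [18].
- Finite length follows from one decreasing scalar quantity. We need no study of the cluster set, no uniformized KŁ property, no lemma on two-step recursions and no abstract convergence theorem.
- It suffices that $\{(x^k,y^k)\}$ has one cluster point and that $J$ has the KŁ property there. These conditions follow from those of [18], and the parameter range is unchanged.

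Several ingredients come from earlier work. Adding a squared tracking error to the objective is a known device for gradient descent–ascent in minimax problems; see Lin, Jin and Jordan [12] for the error recursion, and Chen et al. [6] and Cohen and Teboulle [7] for convergence of the iterates. The last step of our proof is a compact form of the local argument of Attouch, Bolte and Svaiter [1], which Ochs et al. [14] adapted to inertial methods. That a KŁ inequality survives the addition of squares is known from [10, Theorem 3.6] and [8, Proposition 3.7]. A transfer of KŁ exponents from a merit function to the objective, similar to Lemma 2.1, appears in [13, Theorem 3.14]. Recently, Lin, Yang, Chen and Ma [11] proved convergence of other ADMM schemes from a KŁ exponent of the objective at one cluster point, assuming subtransversality and a large penalty. The contribution here is the tracking estimate for Algorithm 3.1 and the short proof that it permits.

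Section 2 collects the definitions and relates $J$ to the Lagrangians. Section 3 contains the convergence proof, Sect. 4 gives two examples, and Sect. 5 concludes.

## 2 Notation and preliminaries

Vector norms are Euclidean, $\|A\|$ is the operator norm, and $\operatorname{dist}(0,\emptyset)=+\infty$. We write $w=(x,y)$, $\omega=(x,y,z,u)$ and

$$f(x,y)=F(Ax)+H(x,y).$$

The gradient of $f$ is Lipschitz continuous. Recall the *descent lemma*: if $\nabla g$ is $\ell$-Lipschitz, then

$$g(v')\le g(v)+\langle\nabla g(v),v'-v\rangle+\frac\ell2\|v'-v\|^2\quad\text{for all }v,v'.$$

For a proper lower semicontinuous function $g$, the limiting subdifferential is denoted by $\partial g$, and $v$ is *critical* if $0\in\partial g(v)$. We use the following standard rules [17, Chaps. 8 and 10].

- Every minimizer is critical.
- If $g_1$ is continuously differentiable, then $\partial(g+g_1)=\partial g+\nabla g_1$. In particular, $\partial J(x,y)=\nabla f(x,y)+\{0\}\times\partial G(y)$.
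- (Closedness) If $v^j\to v$, $g(v^j)\to g(v)\in\mathbb R$ and $\operatorname{dist}(0,\partial g(v^j))\to0$, then $v$ is critical.

**Definition 2.1** (KŁ property [1, 2]) A proper lower semicontinuous function $g$ has the KŁ property at $v^*\in\operatorname{dom}\partial g$ if there are $\rho,\eta>0$ and a continuous concave function $\varphi:[0,\eta)\to[0,\infty)$, with $\varphi(0)=0$ and with a continuous positive derivative on $(0,\eta)$, such that

$$\varphi'\big(g(v)-g(v^*)\big)\operatorname{dist}(0,\partial g(v))\ge1 \tag{2.1}$$

whenever $\|v-v^*\|<\rho$ and $0<g(v)-g(v^*)<\eta$. It is a KŁ function if this holds at every point of $\operatorname{dom}\partial g$.

The objective is linked to the Lagrangians by the Lipschitz map

$$\Gamma(x,y)=(x,y,Ax,\nabla F(Ax)).$$

**Lemma 2.1** *If $w$ is critical for $J$, then $\Gamma(w)$ is critical for $L_\beta$. If $\hat L_\beta$ is a KŁ function, then so is $J$.*

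*Proof* Put $\hat\Gamma(w)=(\Gamma(w),x,y,Ax)$. At this point, the squares in (1.2) and (1.3) vanish together with their gradients. Since $z=Ax$ and $u=\nabla F(z)$ there, the sum rule gives

$$\partial L_\beta(\Gamma(w))=\partial J(w)\times\{0\},\qquad \partial\hat L_\beta(\hat\Gamma(w))=\partial J(w)\times\{0\},\qquad \hat L_\beta(\hat\Gamma(w))=J(w).$$

The first identity proves the first claim. By the other two and the continuity of $\hat\Gamma$, inequality (2.1) for $\hat L_\beta$ near $\hat\Gamma(w^*)$ yields (2.1) for $J$ near $w^*$. □

## 3 Algorithm and its convergence

The algorithm and the assumptions are those of [18].

**Algorithm 3.1** (Modified inertial proximal minimization algorithm) Fix $\beta,\tau,\mu>0$ and $0<\theta<1$. Given $(x^0,y^0,z^0,u^0)$ and $(x^{-1},y^{-1})$, compute for $k\ge0$

$$y^{k+1}\in\arg\min_y\Big\{G(y)+\langle\nabla_yH(x^k,y^k),y\rangle+\frac\mu2\|y-y^k\|^2+\theta\langle y,y^k-y^{k-1}\rangle\Big\}, \tag{3.1a}$$

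$$z^{k+1}\in\arg\min_z\Big\{F(z)+\langle u^k,Ax^k-z\rangle+\frac\beta2\|Ax^k-z\|^2+\frac\mu2\|z-z^k\|^2\Big\}, \tag{3.1b}$$

$$x^{k+1}=x^k-\tau^{-1}\big(\nabla_xH(x^k,y^{k+1})+A^Tu^k+\beta A^T(Ax^k-z^{k+1})+\theta(x^k-x^{k-1})\big), \tag{3.1c}$$

$$u^{k+1}=u^k+\beta(Ax^{k+1}-z^{k+1}). \tag{3.1d}$$

**Assumption A**

(i) Each of $F$, $G$ and $H$ has a finite infimum.

(ii) $\nabla F$ is $l_F$-Lipschitz.

(iii) $\nabla H$ is Lipschitz. For all $x$ and $y$, the maps $\nabla_xH(\cdot,y)$ and $\nabla_yH(x,\cdot)$ are $\ell_{1,+}$-Lipschitz and $\ell_{2,+}$-Lipschitz, respectively.

(iv) The parameters satisfy

$$\mu>\ell_{2,+}+2\theta,\qquad \beta>\max\Big\{\frac{10l_F^2+20\mu^2}{\mu},3l_F\Big\},\qquad \tau>10\beta\|A\|^2+\frac{\beta\|A\|^2+\ell_{1,+}}2+\theta.$$

By (i), both subproblems have solutions, and $G(y^k)$ is finite for $k\ge1$. From (iv) we use only

$$\beta\ge10(l_F+\mu),\qquad \gamma:=\min\Big\{\frac{\mu-\ell_{2,+}}2,\ \tau-\frac{\ell_{1,+}}2-10\beta\|A\|^2\Big\}>\theta. \tag{3.2}$$

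The first inequality holds because $l_F^2/\mu+\mu\ge2l_F$.

Write $\Delta x^k=x^k-x^{k-1}$, and likewise for the other variables. The *tracking error* $\delta_k$ is defined by

$$r^k=z^k-Ax^k,\qquad s^k=\frac{u^k-\nabla F(Ax^k)}\beta,\qquad \delta_k=\|r^k\|+2\|s^k\|,$$

so that

$$\omega^k=\Gamma(w^k)+(0,0,r^k,\beta s^k). \tag{3.3}$$

We also set $h^k=A\Delta x^{k+1}$ and $e^k=s^k+Ax^k-z^{k+1}$. Then $u^k+\beta(Ax^k-z^{k+1})=\nabla F(Ax^k)+\beta e^k$. Hence the optimality conditions of (3.1a), (3.1b) and the updates (3.1c), (3.1d) read

$$-\nabla_yf(w^k)-\mu\Delta y^{k+1}-\theta\Delta y^k\in\partial G(y^{k+1}), \tag{3.4a}$$

$$\beta e^k=\nabla F(z^{k+1})-\nabla F(Ax^k)+\mu\Delta z^{k+1}, \tag{3.4b}$$

$$\nabla_xf(x^k,y^{k+1})=-\tau\Delta x^{k+1}-\theta\Delta x^k-\beta A^Te^k, \tag{3.4c}$$

$$u^{k+1}=\nabla F(Ax^k)+\beta(e^k+h^k). \tag{3.4d}$$

Thus the $x$-update is an inertial gradient step for $f$ with error $\beta A^Te^k$. The first lemma controls this error.

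**Lemma 3.1** (Tracking) *Under Assumption A, for all $k\ge0$,*

$$\|e^k\|\le\frac19\delta_k,\qquad \delta_{k+1}\le\frac23\delta_k+4\|h^k\|.$$

*Proof* We have $z^{k+1}-Ax^k=s^k-e^k$ and $\Delta z^{k+1}=s^k-e^k-r^k$. So (3.4b) and (3.2) give $10\|e^k\|\le\|s^k\|+\|e^k\|+\|r^k\|$, that is,

$$9\|e^k\|\le\|r^k\|+\|s^k\|\le\delta_k.$$

Next, $r^{k+1}=s^k-e^k-h^k$, and (3.4d) gives $\|s^{k+1}\|\le\|e^k\|+(1+l_F/\beta)\|h^k\|$. Since $l_F/\beta\le1/10$,

$$\delta_{k+1}\le\|s^k\|+3\|e^k\|+4\|h^k\|\le\frac13\|r^k\|+\frac43\|s^k\|+4\|h^k\|\le\frac23\delta_k+4\|h^k\|.\qquad\square$$

For $k\ge1$, define

$$a_k=\|\Delta w^k\|,\qquad E_k=J(w^k)+\frac\gamma2a_k^2+\frac\beta7\delta_k^2,\qquad d_k=\big(a_k^2+a_{k+1}^2+\delta_k^2+\delta_{k+1}^2\big)^{1/2}.$$

**Lemma 3.2** (Descent property) *Under Assumption A, with $c=\min\{(\gamma-\theta)/2,\ \beta/56\}>0$,*

$$E_{k+1}+c\,d_k^2\le E_k\quad\text{for all }k\ge1. \tag{3.5}$$

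*Proof* Compare $y^{k+1}$ with $y^k$ in (3.1a) and apply the descent lemma to $H(x^k,\cdot)$. This gives

$$J(x^k,y^{k+1})-J(w^k)\le-\gamma\|\Delta y^{k+1}\|^2-\theta\langle\Delta y^k,\Delta y^{k+1}\rangle.$$

The descent lemma for $F$ and for $H(\cdot,y^{k+1})$, together with (3.4c), gives

$$\begin{aligned}
J(w^{k+1})-J(x^k,y^{k+1})&\le-\Big(\tau-\frac{\ell_{1,+}}2\Big)\|\Delta x^{k+1}\|^2-\theta\langle\Delta x^k,\Delta x^{k+1}\rangle+\frac{l_F}2\|h^k\|^2-\beta\langle e^k,h^k\rangle\\
&\le-\gamma\|\Delta x^{k+1}\|^2-\theta\langle\Delta x^k,\Delta x^{k+1}\rangle+\beta\Big(\frac14\|e^k\|^2-8\|h^k\|^2\Big).
\end{aligned}$$

In the second line we used $\tau-\ell_{1,+}/2\ge\gamma+10\beta\|A\|^2$, $l_F/2\le\beta$ and $-\langle e^k,h^k\rangle\le\frac14\|e^k\|^2+\|h^k\|^2$.

By Lemma 3.1 and the convexity of the square, $\delta_{k+1}^2\le\frac23\delta_k^2+\frac13(12\|h^k\|)^2$. Therefore

$$\frac14\|e^k\|^2-8\|h^k\|^2\le\frac{\delta_k^2}{324}+\frac{\delta_k^2}9-\frac{\delta_{k+1}^2}6\le\frac{\delta_k^2}8-\frac{\delta_{k+1}^2}6.$$

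Adding the two estimates for $J$, we obtain

$$J(w^{k+1})-J(w^k)\le-\gamma a_{k+1}^2+\frac\theta2(a_k^2+a_{k+1}^2)+\frac\beta8\delta_k^2-\frac\beta6\delta_{k+1}^2.$$

Equivalently, $E_k-E_{k+1}\ge\frac{\gamma-\theta}2(a_k^2+a_{k+1}^2)+\frac\beta{56}\delta_k^2+\frac\beta{42}\delta_{k+1}^2$, which implies (3.5). □

**Lemma 3.3** *Under Assumption A, there is $C>0$ such that, for all $k\ge1$,*

$$\operatorname{dist}(0,\partial J(w^{k+1}))\le Cd_k,\qquad 0\le E_{k+1}-J(w^{k+1})\le C^2d_k^2. \tag{3.6}$$

*Proof* By (3.4c) and (3.4a), the set $\partial J(w^{k+1})$ contains the vector

$$\begin{pmatrix}\nabla_xf(w^{k+1})-\nabla_xf(x^k,y^{k+1})-\tau\Delta x^{k+1}-\theta\Delta x^k-\beta A^Te^k\\ \nabla_yf(w^{k+1})-\nabla_yf(w^k)-\mu\Delta y^{k+1}-\theta\Delta y^k\end{pmatrix}.$$

Its norm is at most a constant times $d_k$, because $\nabla f$ is Lipschitz and $\|e^k\|\le\delta_k$. The second estimate follows from the definitions once $C^2\ge\max\{\gamma/2,\beta/7\}$. □

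The next result does not use the KŁ property.

**Theorem 3.1** (Cluster points) *Under Assumption A, $d_k\to0$. Every cluster point $w^*$ of $\{w^k\}$ is critical for $J$ and satisfies $E_k\downarrow J(w^*)$.*

*Proof* Since $E_k\ge\inf J>-\infty$, inequality (3.5) shows that $E_k$ decreases to a finite limit $E^*$ and that $d_k\to0$. Hence $J(w^k)\to E^*$.

Let $w^{k_j+1}\to w^*$. As $a_k\to0$, the points $w^{k_j}$ and $w^{k_j-1}$ also tend to $w^*$. Comparing $y^{k_j+1}$ with $y^*$ in (3.1a) therefore gives $\limsup_jG(y^{k_j+1})\le G(y^*)$. By lower semicontinuity, $J(w^{k_j+1})\to J(w^*)$, so $J(w^*)=E^*$. Now (3.6) and closedness yield $0\in\partial J(w^*)$. □

We can now prove the main result, which contains [18, Theorem 3.4] for bounded sequences.

**Theorem 3.2** (Strong convergence) *Let Assumption A hold, and let $\{\omega^k\}$ be generated by Algorithm 3.1. Suppose that $\{(x^k,y^k)\}$ has a cluster point $w^*$, as it does when $\{\omega^k\}$ is bounded. Suppose also that $\hat L_\beta$ is a KŁ function, or merely that $J$ has the KŁ property at $w^*$. Then*

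(i) $\sum_{k\ge1}\|\omega^k-\omega^{k-1}\|<\infty$;

(ii) *$\{\omega^k\}$ converges to $\Gamma(w^*)$, which is a critical point of $L_\beta$.*

*Proof* By Theorem 3.1 and Lemma 2.1, $w^*$ is critical and $J$ has the KŁ property there in either case. Let $\rho,\eta,\varphi$ be as in Definition 2.1. Adding a constant to $G$, we may assume that $J(w^*)=0$, so that $E_k\downarrow0$. Below we consider only indices $k\ge2$ so large that $E_k<\eta$. On $[0,\eta)$, define the increasing concave function

$$\psi(t)=2C\varphi(t/2)+4C\sqrt{t/2},\qquad\text{so that}\qquad \psi'(t)=C\varphi'(t/2)+\frac C{\sqrt{t/2}}\quad(t>0).$$

Suppose that $\|w^k-w^*\|<\rho$ and $E_k>0$. If $J(w^k)\ge E_k/2$, then (2.1), (3.6) and the monotonicity of $\varphi'$ give $C\varphi'(E_k/2)\,d_{k-1}\ge1$. Otherwise, (3.6) gives $E_k/2\le C^2d_{k-1}^2$. In both cases $\psi'(E_k)\,d_{k-1}\ge1$. By (3.5) and the concavity of $\psi$,

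$$c\,d_k^2\le E_k-E_{k+1}\le d_{k-1}\big(\psi(E_k)-\psi(E_{k+1})\big).$$

This also holds if $E_k=0$, since then $E_{k+1}=d_k=0$. Using $3\sqrt{ab}\le a+\frac94b$ for $a,b\ge0$, we conclude that

$$3d_k\le d_{k-1}+\frac9{4c}\big(\psi(E_k)-\psi(E_{k+1})\big)\quad\text{whenever }\|w^k-w^*\|<\rho. \tag{3.7}$$

Now put

$$V_k=\|w^k-w^*\|+d_{k-1}+\frac9{4c}\psi(E_k)\ge0.$$

Since $\|w^{k+1}-w^*\|\le\|w^k-w^*\|+d_k$, inequality (3.7) shows that

$$V_k<\rho\quad\Longrightarrow\quad V_{k+1}+d_k\le V_k.$$

Along a subsequence on which $w^k\to w^*$, we have $V_k\to0$. So $V_K<\rho$ for some $K$. By induction, $V_{k+1}+d_k\le V_k<\rho$ for all $k\ge K$, and hence $\sum_{k\ge K}d_k\le V_K$.

In particular, $\sum_k\|\Delta w^k\|$ and $\sum_k\delta_k$ are finite, and $w^k\to w^*$. As $\Gamma$ is Lipschitz, (3.3) gives (i) and $\omega^k\to\Gamma(w^*)$. The limit is critical for $L_\beta$ by Lemma 2.1. □

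*Remark 3.1* Under Assumption A we have $J(w^k)\le E_1$ for $k\ge1$, and $\delta_k\to0$. By (3.3), the sequence $\{\omega^k\}$ is therefore bounded whenever $J$ is coercive. This includes [18, Theorem 3.2], where $H$ is assumed to be coercive.

## 4 Examples

Each conclusion of Theorem 3.2 implies that a cluster point exists, so that hypothesis is necessary. The first example shows that it does not follow from the others.

**Example 4.1** Let $m=p=q=1$, $A=1$, $G=H=0$ and $F(z)=\sqrt{1+z^2}-z$. Then $F>0$, $F'<0$ and $0<F''\le1$. Assumption A holds with

$$l_F=\ell_{1,+}=\ell_{2,+}=1,\qquad\theta=\tfrac12,\qquad\mu=3,\qquad\beta=64,\qquad\tau=700.$$

When $x,z,x',z'$ are increased simultaneously at unit speed, both $L_\beta$ and $\hat L_\beta$ have derivative $F'(z)\ne0$. So neither has a critical point. The gradient of $\hat L_\beta$ is thus locally bounded away from zero, and $\hat L_\beta$ has the KŁ property at every point, with $\varphi(t)=\sqrt t$ and small $\eta$. Since $J$ has no critical point either, Theorem 3.1 shows that $\{w^k\}$ has no cluster point. Both conclusions of Theorem 3.2 fail for every starting point.

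**Example 4.2** The test problem of [18, Sect. 4] has the objective

$$J(x,y)=\frac12\|Ax-b\|^2+c_1\sum_{i=1}^q|y_i|^{1/2}+\frac{c_2}2\|Bx-y\|^2,\qquad c_1,c_2>0.$$

The coupling term $H(x,y)=\frac{c_2}2\|Bx-y\|^2$ vanishes on the graph of $B$. It is not coercive, so [18, Theorem 3.2] does not give boundedness of the iterates.

However, $y$, $Ax$ and $Bx$ are bounded on each sublevel set of $J$. Thus $J$ is coercive if $\ker A\cap\ker B=\{0\}$. Moreover, $J$ is a KŁ function, as is every proper lower semicontinuous semialgebraic function (see [2]). Under this kernel condition and Assumption A(iv), Remark 3.1 and Theorem 3.2 give finite length and convergence from every starting point.

## 5 Conclusions

Under Assumption A, the algorithm of Xue and Ma is an inertial alternating proximal gradient method whose gradient error is governed by a contraction. This gives a descent inequality for the objective plus two squares. Finite length and convergence to a critical point follow whenever the primal iterates have a cluster point at which the objective has the KŁ property. The tracking estimate relies on the Lipschitz continuity of $\nabla F$, which is assumed in [18], and it does not cover the nonsmooth $F$ allowed in [3].
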